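# THE WORST-CASE SAMPLE COMPLEXITY OF OCBA FOR LINEAR LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frazier and Powell showed that optimal computing budget allocation (OCBA) for linear loss is consistent. We ask how far this can be strengthened to a guarantee that is uniform in the true means. Samples are normal with known variances, and the policy starts from a noninformative prior and a first stage of fixed size. Suppose that it measures one of $d$ alternatives per round and that all variances equal one. For large $d$ and small $\varepsilon$, we show that it needs $d^{5/4}/\varepsilon^2$ samples, up to factors of $\log d$, to guarantee expected loss $\varepsilon$, however the final selection is made. Equal allocation needs only $O(\varepsilon^{-2}d\log d)$. When the variances may lie anywhere in $[1/\Lambda,1]$ with $\Lambda\le d$, the factor $d^{5/4}$ becomes $d^{5/4}\Lambda^{1/12}$. We prove upper bounds that match up to factors of $\log d$, for the loss averaged over budgets between $T$ and $2T$. In the same averaged sense, measuring two alternatives per round restores the order $\varepsilon^{-2}d\log d$.

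**Key words.** ranking and selection, optimal computing budget allocation, sequential design, sample complexity

**AMS subject classifications.** 62F07, 62L05, 62C20, 60G50

## 1. Introduction

In ranking and selection, an experimenter divides a sampling budget among $d$ alternatives and then selects one of them. Under linear loss, the penalty is the difference between the largest mean and the mean of the selected alternative. OCBA for linear loss, due to He, Chick, and Chen [6], is a sequential policy for this problem. It bounds the posterior expected loss by a sum of pairwise comparisons with the current leader. In each round it measures the $m$ alternatives that promise to reduce this bound most.

Frazier and Powell [4] gave a general sufficient condition for consistency of Bayesian sampling policies, and their new application was to this policy. Their theorem says that the expected loss tends to zero under the belief held after the first stage. It gives no budget at which the loss is small. Since the policy is usually started from a noninformative prior, a natural strengthening is a bound valid for all true means. Equal allocation has such a bound: with unit variances, its loss after $n$ samples is $O(\sqrt{d\log d/n})$.

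We show that the fully sequential policy, with $m=1$, has no comparable guarantee. Let the variances lie in $[1/\Lambda,1]$, where $1\le\Lambda\le d$, and put

$$H:=d^{5/4}\Lambda^{1/12}.$$

For large $d$ and all sufficiently large budgets $T$, the worst-case loss is at least a constant times $\sqrt{H/(T\log d)}$. This holds for every selection rule, so the deficiency lies in the data collected. The hard instance is the classical slippage configuration, in which one mean exceeds all the others by $\varepsilon$. For example, take unit variances and $T=d^{1.2}/\varepsilon^2$, and let $d\to\infty$ and $\varepsilon\to0$ with the first stage fixed. Equal allocation then finds the best alternative with probability tending to one. OCBA finds it, if its position is uniformly random, with probability tending to zero.

The exponents $5/4$ and $1/12$ are exact. For the usual selection rule and sufficiently large $T$, we bound the expected loss, averaged over budgets in $[T,2T)$, by a constant times $(\log d)^{9/8}\sqrt{H/T}$. For every fixed $m\ge2$, the same average is $O(\sqrt{d\log d/T})$. The consistency theorem of [4] holds for every $m$, but the choice between $m=1$ and $m=2$ changes the sample complexity by a power of $d$.

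Most later work on OCBA fixes the problem and lets the budget grow. Li and Gao [8] show that myopic procedures of this kind approach the rate-optimal allocation of Glynn and Juneja [5]. Avci, Nelson, and Wächter [1] do the same for a gradient version. Convergence rates of other OCBA algorithms are studied in [9]. Wu and Zhou [13] show that a first stage of fixed size can prevent exponential decay of the error probability, and Li and Wan [11] examine the limits of targeting rate-optimal allocations.

Growth in the number of alternatives is studied by Hong, Jiang, and Zhong [7] and by Li, Fan, and Hong [10]. The latter analyze the greedy policy through boundary-crossing times of running means, and our upper bound borrows this idea. The benefit of reserving samples for a challenger is familiar from top-two sampling [12]. We know of no earlier result showing that OCBA for linear loss is polynomially worse in $d$ than equal allocation, or giving a rate for it that is uniform in the means.

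Sections 2 and 3 describe the problem and state preliminary results. Section 4 presents the lower bound, section 5 proves the upper bounds, and section 6 concludes. The remaining proofs are in the appendix.

## 2. Problem description

The policy takes $B$ samples per round and gives $B/m$ of them to each of $m$ alternatives. We call the average of such a group of $B/m$ samples an *observation*. Throughout, $d\ge3$, logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

### 2.1. Sampling model

Observations of alternative $i$ are independent and normal, with unknown mean $\theta_i$ and known variance $v_i$. The policy is unaffected by a common change of scale, so we assume

$$1/\Lambda\le v_i\le1,\qquad 1\le\Lambda\le d.$$

The first stage takes $r\ge1$ observations of each alternative. Time $t$ refers to the state after $t$ further rounds.

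At a given time, let $N_i$ be the number of observations of $i$, let $\hat\mu_i$ be their mean, and put $\sigma_i^2=v_i/N_i$. The belief about $\theta_i$ is normal with mean $\hat\mu_i$ and variance $\sigma_i^2$. The *leader* $b=b_t$ is the almost surely unique maximizer of $\hat\mu_i$. The other alternatives are *challengers*.

We generate the observations from independent standard Brownian motions $W_i$, so that

$$\hat\mu_i=\theta_i+\sqrt{v_i}\,W_i(N_i)/N_i .$$

By time inversion, $\beta_i(s):=-s\,v_i^{-1/2}W_i(v_i/s)$ is also a standard Brownian motion, and $\theta_i-\hat\mu_i=\beta_i(\sigma_i^2)$.

### 2.2. The policy

Let $\omega_i=v_i/(N_i(N_i+1))$ be the decrease in $\sigma_i^2$ from one more observation. For $i\ne b$, put $\delta_i=\hat\mu_b-\hat\mu_i$ and $u_i=\sigma_i^2+\sigma_b^2$. With $q(u,\delta)=u^{-1/2}e^{-\delta^2/(2u)}$, define the *scores*

$$G_i=\int_{u_i-\omega_i}^{u_i}q(u,\delta_i)\,du\quad(i\ne b),\qquad G_b=\sum_{i\ne b}\int_{u_i-\omega_b}^{u_i}q(u,\delta_i)\,du. \tag{1}$$

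In each round, the policy takes one observation of each of the $m$ alternatives with the largest scores. Ties may be broken by any nonanticipating rule.

This is Algorithm 1 of [4]. To see this, let $f(z)=\varphi(z)+z\Phi(z)$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The derivative of $\sqrt u\,f(\delta/\sqrt u)$ in $u$ is $q(u,\delta)/\sqrt{8\pi}$, so the quantity $D_i$ in that algorithm equals $-G_i/\sqrt{8\pi}$. The algorithm is printed there for unit sampling precision, and (1) includes the precisions in the variance update.

### 2.3. Loss

The loss from selecting $i$ is $R(\theta;i)=\max_j\theta_j-\theta_i$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ when the truth is $\theta$. A *selection rule* at time $T$ is any possibly randomized function $\hat\imath$ of the history up to that time. The usual rule selects the leader, and our upper bounds concern its average loss

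$$\bar R_T:=\frac1T\sum_{t=T}^{2T-1}R(\theta;b_t).$$

Selecting the leader of a uniformly random time in $[T,2T)$ is a selection rule at time $2T$. Lower bounds for all selection rules therefore apply to $\mathbb E_\theta\bar R_T$.

## 3. Preliminary results

### 3.1. Bounds on the scores

**Lemma 1.** *In every state, and for every challenger $i$, the following hold.*

(a) *The scores are bounded above by*

$$G_i\le\sqrt2\,\frac{\sigma_i^3}{v_i}e^{-\delta_i^2/(2u_i)},\qquad G_b\le\sqrt2\,\frac{\sigma_b^4}{v_b}\sum_{j\ne b}u_j^{-1/2}.$$

(b) *They are bounded below by*

$$G_i\ge\frac{\sigma_i^4}{2v_i}u_i^{-1/2}e^{-\delta_i^2/\sigma_i^2},\qquad G_b\ge\frac{\sigma_b^4}{2v_b}\sum_{j\ne b}u_j^{-1/2}e^{-\delta_j^2/(2\sigma_j^2+\sigma_b^2)}.$$

(c) *If $G_i\ge G_b$, then $\sigma_b^4\le v_b/N_b^2\le2v_i/N_i^2$.*

We use the scores only through this lemma. It also holds when the finite differences in (1) are replaced by derivatives with respect to the sample sizes, as in [1]. Our theorems therefore cover that variant too.

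### 3.2. Running means

The next lemma is a standard type of random walk estimate.

**Lemma 2.** *For integers $1\le k\le n$ and any $x\ge0$,*

$$\mathbb P\{W_1(j)\ge-xj\ \text{ for } j=k,\dots,n\}\le C\sqrt k\,(n^{-1/2}+x).$$

For $\kappa>0$, define

$$V_i(\kappa):=\sup\{\beta_i(s)^+ : s>0,\ \beta_i(s)^2\ge\tfrac32s\log(\kappa s)\}.$$

This variable depends only on $W_i$. It bounds how far the leader can fall below $\theta_i$ when the scores are small.

**Lemma 3.** *For every $n\ge1$, $\ \mathbb E\min_{i\le n}V_i(\kappa)\le C/(n\sqrt\kappa)$.*

**Lemma 4.** *Suppose that $\sigma_b^2\le1/\kappa$ and that every challenger has score at most $\kappa^{-3/2}/3$. Then $\hat\mu_b\ge\theta_j-V_j(\kappa)$ for every alternative $j$.*

### 3.3. Settled states

For real $k>0$, call a state *$k$-settled* if $\sigma_b^2\le2/k$ and every challenger has score at most $2k^{-3/2}$. Since $\sigma_i^3/v_i=\sqrt{v_i}\,N_i^{-3/2}$, Lemma 1(a) and (c) give the implication

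$$\text{a challenger }i\text{ with }N_i\ge kv_i^{1/3}\text{ has the largest score}\ \Longrightarrow\ \text{the state is }k\text{-settled}. \tag{2}$$

One settled state suffices to control the later loss. Given $T$, let

$$w(s):=2\sqrt{s\log(3d^2Ts)},\qquad s\ge1/(3dT).$$

**Lemma 5.** *Let $T\ge rd$ and $\theta_1=\max_i\theta_i$. There is a random variable $Y\ge0$ with $\mathbb E_\theta Y\le C\sqrt{d\log d/T}$ such that $\bar R_T\le w(1/r)+Y$. Moreover, if some state up to time $T$ is $k$-settled, then*

$$\bar R_T\le V_1(k/4)+2w(2/k)+Y.$$

## 4. The lower bound

We first explain the exponent informally. Let all means be zero and all variances one, and suppose that a typical challenger has about $k$ observations. Its score is of order $k^{-3/2}$. The leader's score is a sum over challengers and is of order $d\sqrt k/N_b^2$. Such a challenger is therefore measured only when $N_b$ is at least of order $\sqrt d\,k$. At that moment, no sample mean is much larger than $N_b^{-1/2}$.

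On the other hand, the sum of all observations is a centered random walk under any policy. The alternatives with negative sample means contribute about $-d\sqrt k$ to it. The others must make up this amount, and they contribute at most about $N_b^{-1/2}$ per observation. This takes $d\sqrt{kN_b}\approx d^{5/4}k$ observations. Almost all of the budget is thus spent on a small fraction of the alternatives. One that is better than the rest by much less than $k^{-1/2}$ is unlikely to be among them.

Alternatives with smaller variances raise the leader's score further, which produces the factor $\Lambda^{1/12}$.

We now state the theorem, writing $e_j$ for the $j$th coordinate vector.

**Theorem 1.** *There are absolute constants $d_0,c,C$ and a sequence $\eta_d\to0$ with the following property. Let $m=1$, $d\ge d_0$, and $1\le\Lambda\le d$. There are variances in $[1/\Lambda,1]$ and a set $\mathcal C$ of at least $d/4$ alternatives such that, for all $r,T\ge1$, all $\varepsilon>0$, and every selection rule $\hat\imath$ at time $T$,*

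$$\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\mathbb P_{\varepsilon e_j}\{\hat\imath=j\}\le C(\varepsilon^2k)^{1/4}+\eta_d,\qquad k:=\max\Big\{r\Lambda^{1/3},\frac{T\log d}{H}\Big\}. \tag{3}$$

*When $\Lambda=1$, the set $\mathcal C$ contains all alternatives. If $T\ge r\Lambda^{1/3}H/\log d$, then*

$$\sup_\theta\mathbb E_\theta R(\theta;\hat\imath)\ge c\sqrt{\frac{H}{T\log d}}. \tag{4}$$

## 5. Upper bounds

### 5.1. One alternative per round

**Theorem 2.** *Let $m=1$, $1\le\Lambda\le d$, and $T\ge r\Lambda H(\log d)^{5/4}$. For all variances in $[1/\Lambda,1]$ and all $\theta\in\mathbb R^d$,*

$$\mathbb E_\theta\bar R_T\le C(\log d)^{9/8}\sqrt{H/T}.$$

*Proof.* Label the alternatives so that $\theta_1\ge\dots\ge\theta_d$. Fix $k\ge r\Lambda^{1/3}$, and put

$$k_i=\lceil kv_i^{1/3}\rceil,\qquad \kappa=k/(4d^{2/3}).$$

Then $r\le k_i\le2kv_i^{1/3}$. Let $x_i=\min_{2\le j<i}V_j(\kappa)$, with $x_1=x_2=\infty$. Define

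$$\bar N_i=\min\Big\{\lceil d^{2/3}k_i\rceil,\ \inf\{n\in\mathbb N: n\ge k_i,\ \sqrt{v_i}\,W_i(n)<-x_in\}\Big\},\qquad Z_k=\sum_i\sqrt{\bar N_i/k_i}.$$

The variable $Z_k$ does not depend on $W_1$.

First, we bound $\mathbb EZ_k$. For $i\ge3$, the variable $x_i$ is independent of $W_i$, and Lemma 3 gives $\mathbb Ex_i\le Cd^{1/3}/(i\sqrt k)$. Also, $\sqrt{k_i/v_i}\le\sqrt{2k}\,\Lambda^{1/3}$. Since $\Lambda\le d$, Lemma 2 gives

$$\mathbb P\{\bar N_i>n\}\le C\big(\sqrt{k_i/n}+d^{2/3}/i\big),\qquad n\ge k_i.$$

This bound is trivially true for $i\le2$. Hence

$$\mathbb E\sqrt{\bar N_i/k_i}\le1+\sum_{k_i\le n<d^{2/3}k_i}\frac{\mathbb P\{\bar N_i>n\}}{\sqrt{nk_i}}\le C(\log d+d/i),$$

and so $\mathbb EZ_k\le Cd\log d$.

Second, suppose that no state up to time $T$ is $k$-settled. Consider a time before $T$ at which an alternative $i$ with $N_i\ge k_i$ is measured. By (2), it is the leader. Its score is the largest and $\sigma_i^2\le1/k$, so the fact that the state is not settled, together with Lemma 1(a), gives

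$$2k^{-3/2}<G_i\le\sqrt2\,d\sqrt{v_i}\,N_i^{-3/2}\le\sqrt2\,d\,k^{-3/2}. \tag{5}$$

It follows that $N_i<d^{2/3}k_i$. It also follows that Lemma 4 applies with our $\kappa$, and therefore $\hat\mu_i\ge\theta_i-x_i$. Thus $i$ is never measured when $N_i=\bar N_i$, and $N_i\le\bar N_i$ holds for all $i$ up to time $T$.

We use this to improve (5). We now know that

$$u_j^{-1/2}\le\sqrt{\bar N_j/v_j}\le\sqrt{2k}\,\Lambda^{1/3}\sqrt{\bar N_j/k_j}.$$

At the times just considered, Lemma 1(a) therefore gives

$$2k^{-3/2}<G_i\le2N_i^{-2}\sqrt k\,\Lambda^{1/3}Z_k.$$

Hence every count at time $T$ is at most $2k\Lambda^{1/6}Z_k^{1/2}$, and

$$T\le\sum_iN_i\le\max_i\sqrt{N_i}\,\sum_i\sqrt{\bar N_i}\le2k\Lambda^{1/12}Z_k^{5/4}.$$

Let $A_k$ be the event $\{2k\Lambda^{1/12}Z_k^{5/4}\ge T\}$. We have shown that, outside $A_k$, some state up to time $T$ is $k$-settled. With $K=T/(H(\log d)^{5/4})$, Markov's inequality gives

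$$\mathbb P(A_k)\le C(k/K)^{4/5}.$$

Third, consider the values $k=2^{-j}K$, $j\ge0$, that are at least $r\Lambda^{1/3}$. There is at least one, because $a:=K/r\ge\Lambda$. Let $j_*$ be the first index for which $A_k$ fails, and let $j_*=\infty$ if there is none. Then $j_*$ is independent of $W_1$, and

$$\mathbb P\{j_*=j\}\le C2^{-4j/5},\qquad\mathbb P\{j_*=\infty\}\le C(\Lambda^{1/3}/a)^{4/5}\le Ca^{-8/15}.$$

Since $\log(T/K)\le C\log d$, Lemmas 3 and 5 yield

$$\mathbb E_\theta\bar R_T\le C\sum_{j\ge0}2^{-4j/5}\sqrt{\frac{2^j(j+\log d)}K}+Ca^{-8/15}\sqrt{\frac{a\log(ad)}K}+C\sqrt{\frac{d\log d}T}.$$

Each term is at most $C\sqrt{\log d/K}$, which is the stated bound. ∎

Theorems 1 and 2 determine the worst case up to logarithmic factors.

**Corollary 1.** *Under the hypotheses of Theorem 2, and for $d\ge d_0$,*

$$c(\log d)^{-1/2}\sqrt{H/T}\ \le\sup_{v\in[1/\Lambda,1]^d,\ \theta\in\mathbb R^d}\mathbb E_\theta\bar R_T\ \le C(\log d)^{9/8}\sqrt{H/T}.$$

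### 5.2. Two or more alternatives per round

**Theorem 3.** *Let $2\le m\le d$ and $T\ge rd$. For all variances in $[1/d,1]$ and all $\theta\in\mathbb R^d$,*

$$\mathbb E_\theta\bar R_T\le C\sqrt{d\log d/T}.$$

*Proof.* Put $k=T/(2d)$. In every round, the policy measures a challenger $i$ whose score is largest among challengers.

Suppose that every alternative measured in some round has count at least $k$. If $G_i\ge G_b$, the state is $k$-settled by (2). Otherwise the leader is measured too, so $\sigma_b^2\le1/k$. Since $G_i\le\sqrt2\,k^{-3/2}$ by Lemma 1(a), the state is again $k$-settled.

At most $dk<T$ rounds measure an alternative whose count is below $k$. Hence some state up to time $T$ is $k$-settled, and Lemmas 3 and 5 complete the proof. ∎

A round costs $m$ observations, so for fixed $m\ge2$ this is the order guaranteed by equal allocation. It is within a factor $\sqrt{\log d}$ of the familiar minimax order $\sqrt{d/T}$; see [2] for the bounded-reward case.

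## 6. Conclusion

The consistency of OCBA for linear loss can be strengthened to a rate $T^{-1/2}$ that is uniform in the true means, on average over budgets in $[T,2T)$. For $m=1$, the accompanying sample complexity is, up to logarithms, $d^{5/4}$ with equal variances and $d^{4/3}$ when variances may differ by a factor $d$. No selection rule removes this cost, but taking $m=2$ does.

We have not closed the logarithmic gap, or proved the upper bounds for the current leader at each individual budget. The threshold $d_0$ produced by our proof is very large, so Theorem 1 does not say at what problem size the effect becomes visible. Finally, the lower bound concerns fixed truths and makes no claim about Bayes risk under the policy's own normal belief.

## Appendix

*Proof of Lemma 1.* For every alternative $i$,

$$\sigma_i^4/(2v_i)\le\omega_i\le\sigma_i^4/v_i,\qquad \omega_i\le\sigma_i^2/2.$$

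Every interval of integration in (1) therefore lies in $[u_i/2,u_i]$. Together with $u_i\ge\sigma_i^2$, this gives (a). The lower endpoint is at least $\sigma_i^2/2$ in $G_i$, and at least $\sigma_i^2+\sigma_b^2/2$ in $G_b$. This gives (b).

The integral defining $G_i$ and the $i$th integral in $G_b$ have the same positive integrand and the same upper endpoint. Thus $G_i\ge G_b$ implies $\omega_i\ge\omega_b$, which gives (c). ∎

*Proof of Lemma 2.* Let $S_j=W_1(j)+xj$, let $\tau$ be the first integer $j\ge k$ with $S_j<0$, and put $a_j=\mathbb P\{\tau>j\}$. Suppose first that $x\sqrt n\le1/12$, and let $k\le j\le n$.

Increasing functions of independent random variables are nonnegatively correlated [3]. Hence

$$\mathbb E[S_j;\tau>j]\ge a_j\,\mathbb ES_j^+\ge a_j\sqrt{j/(2\pi)}.$$

A unit-variance normal variable with nonnegative mean, conditioned to be negative, has mean at least $-1$. Optional stopping therefore gives

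$$\mathbb E[S_j;\tau>j]\le\mathbb ES_k^++x\sum_{i=k}^{j-1}a_i+1.$$

With $A=\max_{k\le j\le n}\sqrt j\,a_j$, we obtain

$$A/\sqrt{2\pi}\le3\sqrt k+2x\sqrt n\,A\le3\sqrt k+A/6.$$

Thus $a_n\le C\sqrt{k/n}$.

If $x\sqrt n>1/12$, put $n'=\lfloor(12x)^{-2}\rfloor$. When $n'\ge k$, the first case gives $a_n\le a_{n'}\le Cx\sqrt k$. When $n'<k$, we have $x\sqrt k\ge1/12$, and the claim is trivial. ∎

*Proof of Lemma 3.* By Brownian scaling, we may take $\kappa=1$. Write $V=V_1(1)$ and $\beta=\beta_1$. Let $a=5/4$ and $M_j=\max_{s\le a^{j+1}}\beta(s)$. Then

$$V\le\sum_{j\ge0}M_j\,\mathbf 1\{M_j^2\ge\tfrac32a^jj\log a\}.$$

By the reflection principle, the $j$th term has expectation at most $Ca^{j/2}a^{-3j/5}$. Hence $\mathbb EV<\infty$.

For $0<x\le1$, we have $V\le x$ whenever

$$\max_{s\le2}\beta(s)\le x\qquad\text{and}\qquad\beta(s)-\beta(2)<\sqrt{\tfrac32s\log s}-1\ \text{ for all }s\ge2.$$

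These two events are independent, and the first has probability at least $cx$. The second has positive probability, because its boundary is continuous, is strictly positive, and grows faster than the envelope in the law of the iterated logarithm. Thus $\mathbb P\{V\le x\}\ge cx$ on $(0,1]$, and

$$\int_0^\infty\mathbb P\{V>x\}^n\,dx\le\int_0^1(1-cx)^n\,dx+(1-c)^{n-1}\mathbb EV\le C/n.\qquad∎$$

*Proof of Lemma 4.* Put $U=\theta_j-\hat\mu_j=\beta_j(\sigma_j^2)$. We may assume $\hat\mu_b<\theta_j$, and it suffices to show that $U\le V_j(\kappa)$. This is immediate from the definition when $\sigma_j^2\le1/\kappa$.

Otherwise, $j\ne b$, $u_j\le2\sigma_j^2$, and $0\le\delta_j\le U$. Lemma 1(b) gives

$$2^{-3/2}\sigma_j^3e^{-U^2/\sigma_j^2}\le G_j\le\kappa^{-3/2}/3.$$

Hence $U^2\ge\frac32\sigma_j^2\log(\kappa\sigma_j^2)$, and again $U\le V_j(\kappa)$. ∎

*Proof of Lemma 5.* Before time $2T$, every posterior variance is at least $1/(3dT)$. Let

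$$\Xi=\max_i\ \sup_{s\ge1/(3dT)}\big(|\beta_i(s)|-w(s)\big)^+.$$

For one alternative, the supremum over a block $[s,2s]$ has expectation at most

$$C\sqrt s\,e^{-w(s)^2/(4s)}\le C/(d^2T\sqrt s).$$

Summing over dyadic blocks and over alternatives gives $\mathbb E\Xi\le C/\sqrt T$.

Define

$$Y=3\Xi+\frac1T\sum_{t=T}^{2T-1}w(\sigma_{b_t}^2),$$

where each variance is evaluated at time $t$. In every round, some measured alternative $i$ satisfies $\sigma_b^2\le2/N_i$. Indeed, if the leader is measured we take $i=b$, and otherwise we use Lemma 1(c). The pairs $(i,N_i)$ from different rounds are distinct, and $w$ is increasing. Hence

$$\sum_{t=T}^{2T-1}w(\sigma_{b_t}^2)\le d\sum_{n=1}^{\lceil T/d\rceil}w(2/n)\le C\sqrt{dT\log d}.$$

This proves the bound on $\mathbb E_\theta Y$.

At each time before $2T$,

$$\theta_b\ge\max_i\hat\mu_i-w(\sigma_b^2)-\Xi. \tag{6}$$

The first bound on $\bar R_T$ follows because $\hat\mu_1\ge\theta_1-w(1/r)-\Xi$.

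In a $k$-settled state, Lemma 4 applies with $\kappa=k/4$. The leader of that state therefore has sample mean at least $\theta_1-V_1(k/4)$. Its posterior variance remains at most $2/k$, so before time $2T$ its sample mean can fall by at most $2w(2/k)+2\Xi$. Substituting in (6) gives the second bound. ∎

*Proof of Theorem 1.* Let $k$ be as in (3), and put $\bar T=2Hk/\log d$. We take $d$ sufficiently large throughout. All such requirements are uniform in $r,T,\Lambda$, and $\varepsilon$. In particular,

$$rd+T\le\bar T\le d^{4/3}k.$$

*Step 1: The variances.* Let $J\ge0$ be the largest integer with $8^J\le\min\{\Lambda,d/(\log d)^4\}$. Since $\Lambda\le d$,

$$8^J\ge\Lambda/(8(\log d)^4). \tag{7}$$

Partition the alternatives into classes $g=0,\dots,J$. Choose the class sizes $n_g$ so that $n_0,n_J\ge d/4$ and every $n_g\ge d/(2\log d)$. Give class $g$ the variance $8^{-g}$, and let $\mathcal C$ be class $0$. When $\Lambda=1$, there is only one class. Put

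$$k_g=2^{-g}k\ge r,\qquad s_g=2^{-g}k^{-1/2},\qquad h_g=d^{-1/8}k_g^{-1/2},\qquad L=e^8.$$

Thus $s_g^2=8^{-g}/k_g$. Until Step 6, the truth is $\theta=0$.

*Step 2: A likely event.* Call an alternative $j$ of class $g$ an *anchor* if

$$W_j(n)\ge-\sqrt{n\big(4+\tfrac34\log(k_g/n)\big)}\quad\text{for }0<n\le k_g,$$

$$-2\sqrt{k_g}\le W_j(n)\le-\sqrt{k_g}\quad\text{for }k_g\le n\le2Lk_g,$$

where $n$ ranges over real numbers. By scaling, alternatives are anchors independently with an absolute probability $p$. We have $p>0$, by the law of the iterated logarithm near zero, followed by the Markov property and the support theorem for Brownian motion.

List the observations from class $g$ in the order collected, each divided by its standard deviation, and continue the list after time $T$ with independent standard normals. Each measurement is chosen before its result is seen, so the partial sums $U_g(n)$ form a standard Gaussian random walk.

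Let $\Omega_0$ be the event that all of the following hold:

- (E1) Each class $g$ contains at least $pn_g/2$ anchors.
- (E2) $W_i(n)\le\sqrt{2.1\,n\log d}$ for all $i$ and all $n\in[k/d,d^2k]$.
- (E3) $U_g(n)>-h_gn$ for all $g$ and all $n\ge\sqrt d\,k_g$.
- (E4) $U_0(n)\ge-d^{3/4}\sqrt k$ for all $n\le\bar T$.

A binomial tail bound shows that (E1) fails with probability $o(1)$. For (E2), split the range into $O(\log d)$ blocks with endpoint ratio at most $1.02$. The reflection principle bounds the failure probability by $Cd^{1-2.1/2.04}\log d$. Exponential martingales bound the failure probabilities of (E3) and (E4) by $(J+1)e^{-d^{1/4}/2}$ and $e^{-d^{1/6}/2}$. Hence $\mathbb P_0(\Omega_0)\to1$ uniformly. We work on $\Omega_0$ in Steps 3 to 5.

*Step 3: Low alternatives.* Call an alternative $i$ of class $g$ *low* in a given state if

$$N_i\ge Lk_g\qquad\text{and}\qquad W_i(N_i)\le-h_gN_i.$$

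Call it *exceptional* if, at some time up to $T$, it is both low and the leader.

When a low member of class $g$ leads, every member $j$ of that class has $W_j(N_j)\le-h_gN_j$. By (E3), the total count of the class is then below $\sqrt d\,k_g$. Considering the last such time shows that each class has at most $\sqrt d$ exceptional members.

We claim that *no low challenger is measured before time $T$*. Suppose otherwise, and consider the first time at which a low challenger $i$ is measured. All quantities in Steps 3 to 5 refer to this time. In particular, $G_i$ is the largest score.

Call an anchor *usable* if it is neither exceptional nor the current leader. Class $g$ contains at least $pn_g/4$ usable anchors. An anchor with count $\lceil Lk_g\rceil$ is low, so a usable anchor cannot have been measured at that count. Hence every usable anchor $j$ of class $g$ satisfies

$$N_j\le\lceil Lk_g\rceil\le(L+1)k_g. \tag{8}$$

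Because $i$ is low,

$$\sigma_i^2\le(Lk)^{-1},\qquad \sigma_i^3/v_i\le(Lk)^{-3/2},\qquad v_i/N_i^2\le(Lk)^{-2}.$$

Lemma 1(c) gives $\sigma_b^2\le\sqrt2/(Lk)$ and $N_b\ge N_i/\sqrt{2\Lambda}\ge k/d$. Put $\ell=\hat\mu_b^+$. By (E2),

$$\ell\le y:=\sigma_b\sqrt{2.1\log d}.$$

Finally, $\delta_i\ge\ell$ and $u_i\le3/(Lk)$, so Lemma 1(a) gives

$$G_i\le\sqrt2\,e^{-12}k^{-3/2}e^{-2\ell^2/s_0^2}. \tag{9}$$

*Step 4: The anchors have been measured.* Suppose that $g=0$ or that $y\le s_g$. In either case, $\sigma_b\le s_g$. We show that every anchor $j$ of class $g$ has $N_j\ge k_g$.

If not, then $\sigma_j>s_g$, so $j\ne b$ and $u_j\le2\sigma_j^2$. Since $\delta_j\le\ell+\hat\mu_j^-$, the definition of an anchor gives

$$\delta_j^2/\sigma_j^2\le2\ell^2/s_g^2+8+\tfrac32\log(k_g/N_j).$$

Lemma 1(b) and the identity $\sqrt{v_j}\,k_g^{-3/2}=k^{-3/2}$ then give

$$G_j\ge2^{-3/2}e^{-8}k^{-3/2}e^{-2\ell^2/s_g^2}.$$

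Since $e^2>4$, this exceeds the right side of (9) both when $g=0$ and when $\ell\le s_g$. This contradicts the maximality of $G_i$.

Combining this with (8), every usable anchor $j$ of such a class satisfies

$$s_g/\sqrt{L+1}\le\sigma_j\le s_g,\qquad\delta_j\le\ell+2s_g,\qquad W_j(N_j)\le-\sqrt{k_g}. \tag{10}$$

*Step 5: The leader's mean is too small.* We first show that $y\le s_0$. For a usable anchor $j$ of class $0$, (10) gives $\sigma_b^2\le\frac32\sigma_j^2$. Therefore

$$\frac{\ell^2}{2\sigma_j^2+\sigma_b^2}\le\frac37\cdot2.1\log d=0.9\log d,$$

and

$$\frac{\delta_j^2}{2\sigma_j^2+\sigma_b^2}\le\big(\sqrt{0.9\log d}+C\big)^2\le0.95\log d.$$

Summing over these anchors in Lemma 1(b) gives $G_b\ge c\,\sigma_b^4d^{0.05}/s_0$. But $G_b\le G_i\le k^{-3/2}=s_0^3$. Hence $\sigma_b^4\le Cd^{-0.05}s_0^4$, and $y\le s_0$.

Now suppose that $y\le s_g$ for some $g\le J$. By (10), the exponents in Lemma 1(b) are bounded by an absolute constant for the usable anchors of class $g$. Thus $G_b\ge c\,\sigma_b^4n_g/s_g$, and

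$$\sigma_b^4\le C\,\frac{s_0^3s_g}{n_g}=C\,\frac{8^gs_g^4}{n_g}. \tag{11}$$

Since $8^g/n_g\le2(\log d)^{-3}$, we obtain $y^4\le Cs_g^4/\log d$, and so $y\le s_g/2$. By induction, (11) holds for $g=J$. Using $n_J\ge d/4$ and (7),

$$\ell\le y\le\frac{C\sqrt{\log d}}{\sqrt k\,(2^Jd)^{1/4}}\le\frac{Cd(\log d)^{5/6}}{H\sqrt k}.$$

Consider the sum of all observations taken so far from class $0$. By (10), each of its at least $pd/16$ usable anchors contributes at most $-\sqrt k$. Every other member $j$ contributes $N_j\hat\mu_j\le N_j\ell$. The sum is therefore at most

$$-\frac p{16}d\sqrt k+\ell\bar T\le\Big(-\frac p{16}+\frac C{(\log d)^{1/6}}\Big)d\sqrt k.$$

For large $d$, this contradicts (E4). The claim of Step 3 follows.

*Step 6: Change of measure.* If $\varepsilon^2k\ge1/(2L)$, then (3) holds trivially for a suitable $C$. Otherwise, let $n=\lceil\varepsilon^{-2}\rceil$. Then $n\ge\lceil Lk\rceil$ and $n\varepsilon^2\le2$. For $j\in\mathcal C$, let $F_j$ be the event that $\hat\imath=j$ or that $N_j>n$ at time $T$.

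On $\Omega_0$, a nonexceptional alternative is never measured while low. A nonexceptional $j\in\mathcal C$ can therefore have $N_j>n$ only if $W_j(a)>-h_0a$ for every integer $a$ from $\lceil Lk\rceil$ to $n$. Lemma 2 gives

$$\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\mathbb P_0(F_j)\le C\varepsilon\sqrt k+Cd^{-1/8}+\frac{\sqrt d+1}{|\mathcal C|}+\mathbb P_0(\Omega_0^c).$$

The last three terms tend to zero uniformly as $d\to\infty$.

The event $F_j$ is determined by the first $n$ observations of $j$, the observations of the other alternatives, and any external randomization. On these variables, the likelihood ratio of $\mathbb P_{\varepsilon e_j}$ to $\mathbb P_0$ has second moment $e^{n\varepsilon^2}\le e^2$. By the Cauchy–Schwarz inequality,

$$\mathbb P_{\varepsilon e_j}\{\hat\imath=j\}\le\mathbb P_{\varepsilon e_j}(F_j)\le e\sqrt{\mathbb P_0(F_j)}.$$

Averaging over $j\in\mathcal C$ and using concavity of the square root proves (3).

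Finally, choose $\varepsilon=c/\sqrt k$ with $c$ small enough that the right side of (3) is at most $1/2$ for $d\ge d_0$. Some truth $\varepsilon e_j$ then has expected loss at least $\varepsilon/2$. When $T\ge r\Lambda^{1/3}H/\log d$, we have $k=T\log d/H$, and (4) follows. ∎
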